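# Below the $n^{1/4}$ Barrier in Polynomial Time: Densest $k$-Subgraph for $k=o(\sqrt n)$, and Random Planted Subgraphs of Size $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Bhaskara et al. (2010) approximates Densest $k$-Subgraph within $O(n^{1/4+\varepsilon})$ in time $n^{O(1/\varepsilon)}$, and within $O(n^{1/4})$ in quasi-polynomial time. Its guarantee is weakest for $k$ near $\sqrt n$.

We give a randomized algorithm for arbitrary weighted graphs that runs in fixed polynomial time and has ratio $O\big(\sqrt k+n^{1/4}(\log\log n/\log n)^{1/8}\big)$. This is $o(n^{1/4})$ whenever $k=o(\sqrt n)$. A deterministic version has ratio $O(n^{1/4})$ for all $k\le\sqrt n$. We show that no fixed level of the Sherali–Adams hierarchy matches either bound.

We also consider a *random* graph on $\sqrt n$ vertices planted in $G(n,n^{-1/2})$. We recover it exactly in polynomial time, even against a monotone adversary, when its average degree lies between $C(n\log\log n/\log n)^{1/4}$ and $n^{1/4}$. A lower bound for polynomials of logarithmic degree matches this up to a factor $(\log\log n)^{1/4}$.

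## 1 Introduction

In the Densest $k$-Subgraph problem (D$k$S), the input is a graph on $n$ vertices with non-negative edge weights and an integer $k$. The goal is to choose at most $k$ vertices spanning the largest total weight.

For $k=n^\alpha$, Bhaskara et al. [BCC+10] achieve the ratio $O(n^{\alpha(1-\alpha)+\varepsilon})$ in time $n^{O(1/\varepsilon)}$. The *log-density ratio* $n^{\alpha(1-\alpha)}$ peaks at $n^{1/4}$ when $k=\sqrt n$. For fixed $\alpha<1/2$ their algorithm beats $n^{1/4}$, but the exponent of its running time diverges as $\alpha\to1/2$. The cause is a growing number of guessed solution vertices, and they ask whether this dependence can be avoided.

Khanna and Louis [KL20] compare that algorithm with a semidefinite program (SDP) on planted instances. In a host $G(n,p)$, the SDP needs planted degree $\Omega(pk+\sqrt{np})$ and runs in fixed polynomial time. Their comparison points to two difficulties.

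- For $k=o(\sqrt n)$ the SDP falls behind, and the better threshold comes with the diverging running time.
- For $k=\sqrt n$ and $p=n^{-1/2}$ both methods need degree $\Omega(n^{1/4})$. They note that no polynomial-time algorithm is known to do better.

We show that polynomial time can go below $n^{1/4}$ in both settings: for arbitrary graphs in the first, and for random planted graphs in the second. The common idea is that an unbounded number of solution vertices can be guessed at polynomial total cost.

### 1.1 Our models and results

Our main result makes no assumption on the graph.

**Theorem 1.1** (Summary of Theorem 2.1). *Weighted D$k$S has a randomized algorithm, with running time bounded by a fixed polynomial, that with high probability achieves the ratio*
$$O\left(\sqrt k+n^{1/4}\Big(\frac{\log\log n}{\log n}\Big)^{1/8}\right).$$
*For $k\le\sqrt n$ it also has a deterministic $O(n^{1/4})$-approximation in fixed polynomial time.*

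**Remark 1.2.** Suppose $\sqrt n/\mathrm{polylog}\,n\le k\le\sqrt{n/\log n}$. Theorem 2.1 then gives the ratio $O((n\log\log n/\log n)^{1/4})$, while the log-density ratio is $(1-o(1))n^{1/4}$. So on worst-case inputs of these sizes, polynomial time beats the log-density ratio by an unbounded factor.

At $k=\sqrt n$ the term $\sqrt k$ cancels the gain. We remove this term in the following model.

**Definition 1.3** ($\mathsf{Planted}(n,d)$). Let $k=\lfloor\sqrt n\rfloor$, $p=n^{-1/2}$ and $q=d/k$.

1. Choose a uniformly random set $S$ of $k$ vertices. Join each pair inside $S$ independently with probability $q$.
2. Join every other pair independently with probability $p$.
3. (*Monotone adversary*) Delete any subset of the edges added in step 2.

**Theorem 1.4** (Informal version of Theorem 3.1). *For an absolute constant $C$ and $C(n\log\log n/\log n)^{1/4}\le d\le n^{1/4}$, a deterministic polynomial-time algorithm recovers $S$ exactly from $\mathsf{Planted}(n,d)$ with high probability.*

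#### Other results

1. For every fixed $r$, level $r$ of the Sherali–Adams hierarchy has integrality gap $n^{1/4+\Omega(1/r)}$ on some instances with $k\le\sqrt n$ (Theorem A.1).
2. Polynomials of degree $O(\log n)$ do not separate $\mathsf{Planted}(n,d)$ from $G(n,p)$ when $1\le d=o((n/\log n)^{1/4})$ (Theorem B.1). This is evidence, not proof, that the power of $\log n$ in Theorem 1.4 is optimal.

**Remark 1.5.** Our gains below $n^{1/4}$ are logarithmic, so they are consistent with the conjecture that $n^{1/4-\varepsilon}$ is hard. We obtain no new ratio for $k\gg\sqrt n$. The observation in [KL20] concerns an *arbitrary* planted graph on $\Theta(\sqrt n)$ vertices. Theorem 1.4 needs the planted graph to be random, and the arbitrary case remains open.

### 1.2 Notation

Logarithms are natural. The weights $w(x,y)$ are symmetric, with $w(x,x)=0$. For vertex sets $X,Y$, which may overlap, put
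$$w(X,Y)=\sum_{x\in X,\,y\in Y}w(x,y),\qquad \rho(X)=w(X,X)/2,\qquad \mathsf{OPT}=\max_{|X|\le k}\rho(X).$$
We write $\Gamma(X)$ for the set of neighbors of $X$.

For $f:V\to[0,1]$, let $\|f\|=\sum_xf(x)$. The *level sets* of $f$ are the sets $\{f\ge s\}$ with $0<s\le1$.

Fix an order on $V$. The *$N$-blocks* of a set $W$ are its consecutive pieces of size $N$, the last possibly smaller. There are at most $1+|W|/N$ of them.

"W.h.p." means with probability $1-o(1)$. By the Chernoff and union bounds, in $G(m,\pi)$,
$$\Pr[\text{some set of $x$ vertices spans at least $sx$ edges}]\le\Big(\frac{em}{x}\Big(\frac{ex\pi}{s}\Big)^{s}\Big)^{x}.\tag{1}$$

### 1.3 Related work

**Densest $k$-subgraph.** Feige, Kortsarz and Peleg [FKP01] obtained a ratio slightly below $n^{1/3}$. One of their procedures studies the edges between the neighborhoods of two guessed vertices, and we start from the same graph. Inside it we run a truncated growth process, in the spirit of Andersen's local algorithm [And10].

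Replacing a guessed vertex by a guessed set is due to [BCC+10, Section 5], who use it to reach $n^{1/4-\varepsilon}$ in time $2^{n^{O(\varepsilon)}}$. They enumerate all such sets, whereas we generate a polynomial-size family that suffices. We use one of their results as a black box (see also [CM18, Section 1]).

**Theorem 1.6** ([BCC+10]). *For every $\varepsilon>0$, D$k$S with $k=n^\alpha$ has an $O(n^{\alpha(1-\alpha)+\varepsilon})$-approximation in time $n^{O(1/\varepsilon)}$. Edge weights cost a further factor $O(\log n)$.*

**Lower bounds.** Manurangsi [Man17] proved almost-polynomial hardness under the exponential time hypothesis. Sherali–Adams gaps of $n^{1/4-o(1)}$ appear in [BCG+12, CM18], and sum-of-squares gaps of $n^{1/4-\varepsilon}$ in [JPRX23]. Appendix A uses the Steiner tree solution of [BCG+12] at a different edge density. Appendix B uses the conditioning method of [DMW23].

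**Random models.** For planted sets of size at most $\sqrt n$, the log-density threshold of [BCC+10] remains the benchmark; see [FS26] for recent low-degree results at the level of exponents. For planted clique, guessing clique vertices improves the threshold $\sqrt n$ by any constant factor, at a cost in the exponent of the running time [AKS98, KM26]. No polynomial-time algorithm is known there for size $o(\sqrt n)$. Theorem 1.4 achieves the analogous improvement in the sparse problem.

### 1.4 LP formulation

Our worst-case algorithms use one subroutine, a variant of Charikar's LP [Cha00].

A *witness* is a non-empty set $Z$ with $|Z|\le2k$ and $\rho(Z)\ge|Z|/4$. A set $W$ is *sparse* if
$$w(X,Y)\le|X|+|Y|\quad\text{for every $X$ inside a $k$-block of $W$ and every $Y\subseteq V$.}$$

**Lemma 1.7.** *In polynomial time one can "test" a set $W$, that is, verify that it is sparse or find a witness. Moreover:*

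*(a) If $W$ is sparse, $|W|\le N$ and $N\ge k$, then fewer than $k$ vertices $y$ have $w(W,y)>3N/k$.*

*(b) If all level sets of $f$ are sparse and $0\le a\le f$, then for all $Y$,*
$$\sum_xa(x)\,w(x,Y)\le\|a\|+(1+\|f\|/k)\,|Y|.$$

*Proof.* For each $k$-block $B$, solve the linear program
$$\max\ \sum_{x\in B,\,y\in V}w(x,y)z_{xy}-\sum_{x\in B}\xi_x-\sum_{y\in V}\upsilon_y\qquad\text{subject to}\quad z_{xy}\le\xi_x,\quad z_{xy}\le\upsilon_y,$$
with all variables in $[0,1]$. Rounding $\xi$ and $\upsilon$ at a common uniform threshold does not decrease the expected objective. So the best threshold gives $X,Y$ maximizing $w(X,Y)-|X|-|Y|$.

Suppose this maximum is positive. If $|Y|>|X|$, keep only the $|X|$ vertices of $Y$ with the most weight to $X$. In either case we now have $|Y|\le|X|$ and $w(X,Y)>|X|$. Hence $X\cup Y$ is a witness.

If $W$ is sparse, summing over its blocks gives $w(X,Y)\le|X|+(1+|W|/k)|Y|$ for all $X\subseteq W$. For $|Y|=k$ this gives $w(W,Y)\le3N$, which proves (a). For (b), take $X=\{a\ge s\}$ and $W=\{f\ge s\}$, and integrate over $s$. ∎

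### 1.5 Proof overview

Scale the weights so that the task is to find a witness, and let the optimum $S$ have degree $d$. We may assume that all degrees are $O(n/k)$.

Guess two vertices of $S$ and restrict to their neighborhoods. The resulting graph has degree about $n/k^2$, and $S$ induces degree about $d^2/k$ in it. If $d\gg n^{1/4}$, the second number exceeds the square root of the first. A ball in this graph then collects enough of $S$ to yield a witness by the time its size reaches $k$. Growing the ball needs no further guesses.

If each guessed vertex is replaced by $t$ vertices of $S$, called *seeds*, both degrees are multiplied by $t$. The condition improves to $d\gg(n/t)^{1/4}$.

Guessing the seeds separately costs $n^{\Theta(t)}$. We instead find them by exploring the low-degree graph just constructed, at cost $(n/k^2)^{O(1)}$ each. This is possible when $d\gg\sqrt k$. For a random planted graph it remains possible slightly below $\sqrt k$, because a neighborhood still contains a few paths of length $\Omega(\log n/\log\log n)$.

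## 2 Analysis of worst-case instances

Throughout this section, $2\le k\le\sqrt n$ and $b=24n/k^2$. Note that $b\ge24$.

**Theorem 2.1.** *Weighted D$k$S with $k\le\sqrt n$ has algorithms, each running in fixed polynomial time, with the following ratios.*

*(a) $O(n^{1/4})$, deterministically.*

*(b) $O\big(\sqrt k+n^{1/4}(\log b/\log n)^{1/4}\big)$ with high probability, if $b\le k$.*

*(c) $O\big(\sqrt k+n^{1/4}\exp(-\log^2b/(12\log n))\big)$, deterministically, if $b^9\le k$.*

It suffices to find witnesses, by the following standard reduction (cf. [FKP01]).

**Lemma 2.2.** *Let $d\ge1$. Suppose a procedure finds a witness in every weighted graph on $V$ with $\mathsf{OPT}\ge5kd$. Then $O(n^2\log n)$ calls to it give an $O(d)$-approximation.*

*Proof.* The optimum lies between the largest weight and $k^2$ times that weight. By trying $O(\log n)$ scalings, we may assume $10kd\le\mathsf{OPT}\le20kd$.

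Start with $Z=\emptyset$. Repeatedly find a witness, add it to $Z$, and delete the edges inside the witness. Stop when $|Z|\ge k$ or the procedure fails. Each successful call deletes an edge, so there are at most $n^2$ calls.

At the end $|Z|\le3k$, and $\rho(Z)\ge|Z|/4$ in the original graph. If the procedure failed, then $\rho(Z)\ge\mathsf{OPT}/2$. In both cases $\rho(Z)\ge\mathsf{OPT}/(80d)$.

If $|Z|>k$, repeatedly remove a vertex of least degree until $k$ remain. This keeps at least a fraction $\binom k2/\binom{3k}2\ge1/15$ of the weight. ∎

### 2.1 Preprocessing

The procedure tests a sequence of sets and stops at the first witness. For the analysis, fix $d\ge2^7\sqrt k$ and put
$$\gamma=\frac{d^2}{2^{12}k}\ge4,\qquad \kappa=\frac{\gamma^2}{b}=\frac{d^4}{24\cdot2^{24}\,n}.$$
*Until Section 2.5 we assume that $\mathsf{OPT}\ge5kd$ and that every tested set is sparse.* We will deduce upper bounds on $\kappa$.

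First test $V$ and $Y_0=\{y:w(V,y)>3n/k\}$. Then delete all edges touching $Y_0$. From now on $w$ denotes the remaining weights, so every degree is at most $3n/k$.

**Lemma 2.3.** *There are a set $S$ with $|S|\le k$ and symmetric weights $0\le h\le\min(1,w)$ on $S\times S$ such that $h(y,S)\ge d$ for all $y\in S$, and $2kd\le h(S,S)\le4kd$.*

*Proof.* By Lemma 1.7(a), $|Y_0|<k$. Since $Y_0$ is sparse, an optimal set loses weight at most $2k$, so it keeps weight at least $4kd$. Since $V$ is sparse, every weight is at most $2$.

Scale the weights inside this set so that their total is $2kd$, and call them $h$. The scaling factor is at most $1/2$, so $h\le\min(1,w)$. Now repeatedly remove vertices of $h$-degree below $d$. This loses less than $kd$ of the total weight. Let $S$ be what remains. ∎

For $R\subseteq S$, let $\mathrm{vol}(R)=h(R,S)$. Call $R$ *large* if $\mathrm{vol}(R)\ge kd/8$. For functions $a,a'$ on $S$, write $h(a,a')=\sum_{y,z}a(y)h(y,z)a'(z)$.

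### 2.2 Edges between two neighborhoods

Given sets $W,W'$ of size at most $g$, we build a list $\mathcal U_g(W,W')$ as follows. Put
$$f=\min(1,w(W,\cdot)),\qquad f'=\min(1,w(W',\cdot)),\qquad N=g\lceil3n/k\rceil.$$
Then $\|f\|,\|f'\|\le N$ and $N\ge k$. For every $N$-block $B$ of a level set of $f$, and every $N$-block $B'$ of a level set of $f'$:

- test $B\cup B'$ and $Y=\{y:w(B\cup B',y)>6N/k\}$;
- add $U=(B\cup B')\setminus Y$ to the list.

The list has polynomial size. Each $U$ in it induces maximum weighted degree at most $6N/k\le gb$.

A *$\beta$-core* in $U$ is a pair of non-empty sets $L,Q\subseteq U\cap S$, possibly overlapping, such that $h(y,Q)\ge4\beta$ for all $y\in L$ and $h(z,L)\ge4\beta$ for all $z\in Q$.

**Lemma 2.4.** *Let $0\le a\le f$ and $0\le a'\le f'$ be supported on $S$. Suppose $h(a,a')>16\beta(\|a\|+\|a'\|)$ with $\beta\ge1$. Then some $U\in\mathcal U_g(W,W')$ has a $\beta$-core $(L,Q)$ with $L$ inside the support of $a$.*

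*Proof.* Choose $s,s'\in(0,1]$ uniformly and independently. For blocks $B$ of $\{f\ge s\}$ and $B'$ of $\{f'\ge s'\}$, put $L=B\cap\{a\ge s\}$ and $Q=B'\cap\{a'\ge s'\}$. Each level set has at most two blocks in expectation. Hence
$$\mathbb E\sum_{B,B'}h(L,Q)=h(a,a'),\qquad \mathbb E\sum_{B,B'}(|L|+|Q|)\le2\|a\|+2\|a'\|.$$
So some choice has $h(L,Q)>8\beta(|L|+|Q|)$.

The corresponding set $Y$ is sparse, and $|Y|<k$ by Lemma 1.7(a). Removing $Y$ from $L$ and $Q$ therefore loses at most
$$w(L\cap Y,Q)+w(Q\cap Y,L)\le2(|L|+|Q|).$$
Afterwards we still have $h(L,Q)>4\beta(|L|+|Q|)$.

Repeatedly remove from either side a vertex whose weight to the other side is below $4\beta$. This preserves the strict inequality, so it ends in a $\beta$-core. ∎

**Corollary 2.5.** *For every large $R$ there are $u,v\in V$ and $U\in\mathcal U_1(\{u\},\{v\})$ such that $U$ has a $\gamma$-core $(L,Q)$ with $L\subseteq R$.*

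*Proof.* For $u,v\in S$, let $a_u=h(u,\cdot)\mathbf 1_R$ and $a'_v=h(v,\cdot)$. Then
$$\sum_{u,v}h(a_u,a'_v)=\sum_{y\in R,\,z\in S}h(y,S)\,h(y,z)\,h(z,S)\ge d^2\,\mathrm{vol}(R)\ge\frac{kd^3}8.$$
Also $\sum_{u,v}(\|a_u\|+\|a'_v\|)\le8k^2d$. The ratio of the two sums is at least $64\gamma$, so some pair satisfies Lemma 2.4 with $\beta=\gamma$. ∎

### 2.3 Growing a ball

Let $U$ induce maximum weighted degree at most $\Delta$, where $\Delta\ge24$. Put $J=\lfloor\log k/\log\Delta\rfloor$. The *growth process* from $x\in U$ computes the following functions on $U$:
$$f_0=\mathbf 1_{\{x\}},\qquad f_{j+1}(y)=\min\Big(1,\sum_{z\in U}w(y,z)f_j(z)\Big)\quad(0\le j\le J).$$
It tests all their level sets. By induction, $\|f_j\|\le\Delta^j$.

**Lemma 2.6.** *Suppose $U$ has a $\beta$-core $(L,Q)$ with $\beta\ge1$, and the process is run from every $x\in U$. Then for some $x$ we have $\sum_{y\in L}f_{J+1}(y)\ge\beta^{J+1}$. Moreover,*
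$$(\beta^2/\Delta)^{J+1}<\beta/\gamma.$$

*Proof.* Let $K_0,\dots,K_{J+1}$ alternate between $L$ and $Q$, ending with $K_{J+1}=L$. Start from any $x\in K_0$, and put $m_j=\sum_{y\in K_j}f_j(y)$.

Fix $j\le J$, so that $\|f_j\|\le k$. For $y\in K_{j+1}$, let $\varphi(y)=\sum_{z\in K_j}f_j(z)h(z,y)$. The core property gives $\sum_y\varphi(y)\ge4\beta m_j$. Lemma 1.7(b) with $Y=\{\varphi>2\}$ gives $\sum_y(\varphi(y)-2)_+\le m_j$. Therefore
$$m_{j+1}\ge\sum_y\min(1,\varphi(y))\ge\frac12\sum_y\min(2,\varphi(y))\ge\frac{4\beta-1}2\,m_j\ge\beta m_j.$$
So $m_j\ge\beta^j$ for $j\le J+1$, which proves the first claim.

Lemma 1.7(b) with $Y=S$ gives $d\,m_j\le m_j+k+\Delta^j$. Since $\Delta^J\le k<\Delta^{J+1}$, we get $m_J\le4k/d$ and $m_{J+1}\le4\Delta^{J+1}/d$. Multiplying these,
$$\beta^{2J+1}\le\frac{16k}{d^2}\,\Delta^{J+1}=\frac{\Delta^{J+1}}{256\gamma}.$$
This implies the second claim. ∎

### 2.4 Seed families

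**Definition 2.7.** Let $t,g$ be positive integers with $g\le k$. A *$(t,g)$-seed family* is a family $\mathcal F$ of sets of size at most $g$ such that every large $R\subseteq S$ has $|W\cap R|\ge t$ for some $W\in\mathcal F$.

Since $S$ is large, this forces $t\le g$. The singletons form a $(1,1)$-seed family.

**Proposition 2.8.** *Let $\mathcal F$ be a $(t,g)$-seed family whose members are tested. Suppose the growth process with $\Delta=gb$ is run for all $W,W'\in\mathcal F$, $U\in\mathcal U_g(W,W')$ and $x\in U$. Then*
$$\big(\kappa t^2/g\big)^{J+1}<t,\qquad\text{where }J=\lfloor\log k/\log(gb)\rfloor.$$

*Proof.* Greedily choose disjoint $t$-sets $T_1,\dots,T_m\subseteq S$, with $T_i\subseteq W_i\in\mathcal F$, until the uncovered part $R$ of $S$ is not large. Then $m\le k/t$. Put $a_i=\min(1,h(T_i,\cdot))$.

We discard two kinds of vertices $y\in S$.

- Those with $h(R,y)>h(S,y)/2$. Their volume is at most $2\,\mathrm{vol}(R)\le kd/4$.
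- Those with $\sum_i(h(T_i,y)-1)_+>d/4$. Since $W_i$ is sparse, $\sum_y(h(T_i,y)-1)_+\le|T_i|$. So there are at most $4k/d$ such vertices, and their volume is at most $4k^2/d\le kd/4$.

Let $S'$ be the set of remaining vertices. Every $y\in S'$ has $\sum_ia_i(y)\ge d/4$, and $h(S',S')\ge2kd-2(kd/2)=kd$. Hence
$$\sum_{i,j}h(a_i,a_j)\ge\frac{kd^3}{16},\qquad\sum_{i,j}(\|a_i\|+\|a_j\|)\le2m\,\mathrm{vol}(S)\le\frac{8k^2d}t.$$
The ratio of the two sums is at least $32t\gamma$. By Lemma 2.4, some $U\in\mathcal U_g(W_i,W_j)$ has a $t\gamma$-core. Apply Lemma 2.6 with $\beta=t\gamma$ and $\Delta=gb$. ∎

We now construct two seed families. The first is useful when $b$ is small.

**Lemma 2.9.** *Let $b\le k$ and $t=\lfloor\log k/\log b\rfloor$. A randomized polynomial-time procedure, with probability at least $1-2^ke^{-n}$, either finds a witness or outputs a $(t,t)$-seed family.*

*Proof.* For all $u,v\in V$, $U\in\mathcal U_1(\{u\},\{v\})$ and $x\in U$, run $nk^2$ independent trials. A trial starts with $X=\{x\}$ and $Y=\emptyset$, and repeats the following $t-1$ times.

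1. Test $X$.
2. Draw $y\in U$ with probability $w(X,y)/(b|X|)$, and add it to $Y$.
3. Draw $x'\in U$ with probability $w(Y,x')/(b|Y|)$, and add it to $X$.

The probabilities in each draw sum to at most $1$. The trial aborts if nothing is drawn, or if the drawn vertex is already in the set it would join. Otherwise it outputs $X$.

Fix a large $R$. Take $U$ and $(L,Q)$ from Corollary 2.5, and any $x\in L$. Suppose that so far $X\subseteq L$, $Y\subseteq Q$, and $X$ is sparse. In step 2 we have $|Y|<|X|$, so
$$w(X,Q\setminus Y)\ge4\gamma|X|-|X|-|Y|\ge|X|.$$
In step 3 we have $|Y|=|X|$, so likewise $w(Y,L\setminus X)\ge|Y|$.

Thus each draw gives a new vertex on the correct side of the core with probability at least $1/b$. The trial finds a witness or outputs a $t$-subset of $R$ with probability at least $b^{-2t}\ge k^{-2}$. All $nk^2$ trials fail with probability at most $e^{-n}$. A union bound over the at most $2^k$ sets $R$ finishes the proof. ∎

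The second family is useful when $b$ is large. Its sets may contain vertices outside $S$.

**Lemma 2.10.** *Let $2b\le k$ and $J_0=\lfloor\log k/\log b\rfloor$. A deterministic polynomial-time procedure outputs a $(t,g)$-seed family with*
$$g\le2b\qquad\text{and}\qquad t^2/g\ge\kappa^{J_0+3/2}\sqrt b.$$

*Proof.* Put $g=\lceil b^{J_0+1}/k\rceil$, so that $g\le2b^{J_0+1}/k\le2b$. For all $u,v\in V$, $U\in\mathcal U_1(\{u\},\{v\})$ and $x\in U$, run the growth process with $\Delta=b$. For each $z\in V$, output all $g$-blocks of all level sets of
$$F_z=f_{J_0+1}\cdot\min(1,w(z,\cdot)).$$

Fix a large $R$. By Corollary 2.5 and Lemma 2.6, in some run $f_{J_0+1}$ has mass at least $\gamma^{J_0+1}$ on $R$. For this run, Lemmas 2.3 and 1.7(b) give
$$\sum_{z\in S}\|F_z\mathbf 1_R\|\ge d\gamma^{J_0+1},\qquad\sum_{z\in S}\|F_z\|\le2b^{J_0+1}+k\le3gk.$$

Choose a uniform threshold, and consider the blocks of the corresponding level sets of $F_z$ for all $z\in S$. Their expected number is at most $k+3k=4k$. Their intersections with $R$ have expected total size at least $d\gamma^{J_0+1}$. So some block has at least $t=\lceil d\gamma^{J_0+1}/(4k)\rceil$ vertices in $R$. Finally,
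$$\frac{t^2}g\ge\frac{d^2}{32k}\,\kappa^{J_0+1}\ge\gamma\kappa^{J_0+1}=\kappa^{J_0+3/2}\sqrt b.\qquad∎$$

### 2.5 Putting things together

> **Algorithm 1: Finding a witness.** Stop as soon as any test finds a witness.
>
> 1. Preprocess the graph as in Section 2.1.
> 2. Build a family $\mathcal F$ of sets of size at most $g$: the singletons, the family of Lemma 2.9, or the family of Lemma 2.10. Test its members.
> 3. For all $W,W'\in\mathcal F$, $U\in\mathcal U_g(W,W')$ and $x\in U$, run the growth process with $\Delta=gb$.

With each of the three families, the running time is bounded by a fixed polynomial.

*Proof of Theorem 2.1.* In each part we choose a number $\kappa_0$ and set
$$d=\max\{2^7\sqrt k,\ (24\cdot2^{24}\kappa_0n)^{1/4}\},$$
so that $\kappa\ge\kappa_0$. We show that this contradicts Proposition 2.8. Hence Algorithm 1 finds a witness whenever $\mathsf{OPT}\ge5kd$, and Lemma 2.2 gives the ratio $O(\sqrt k+(\kappa_0n)^{1/4})$.

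(a) Use the singletons and $\kappa_0=1$. Proposition 2.8 gives $\kappa<1$, a contradiction.

(b) Use Lemma 2.9 and $\kappa_0=3/t$. Since $(tb)^{J+1}>k\ge b^t$ and $\log b>3$,
$$J+1>\frac t{1+(\log t)/3}\ge\log t.$$
The last step is the inequality $e^u\ge u+u^2/3$ for $u\ge0$. So $(\kappa t)^{J+1}\ge3^{\log t}\ge t$, a contradiction.

Since $b\le k$ implies $k^3\ge n$, we have $t\ge\log n/(6\log b)$, which gives the stated ratio. The failure probability over all calls is $O(n^2\log n)\,2^ke^{-n}=o(1)$.

(c) Use Lemma 2.10 and $\kappa_0=b^{-1/(4J_0+10)}$. Then
$$\kappa t^2/g\ge\kappa^{J_0+5/2}\sqrt b\ge b^{1/4}.$$
Also $(gb)^4\le16b^8\le k$, so $J\ge4$. Thus $(\kappa t^2/g)^{J+1}\ge b^{5/4}\ge2b\ge t$, a contradiction.

Since $J_0\ge9$, we have $4J_0+10\le6J_0\le3\log n/\log b$. So $\kappa_0\le\exp(-\log^2b/(3\log n))$, which gives the stated ratio. ∎

*Proof of Theorem 1.1.* The deterministic claim is Theorem 2.1(a). If $k>\sqrt n$, pad the graph with isolated vertices up to $k^2$ vertices and apply (a). This gives the ratio $O(\sqrt k)$. For $k\le\sqrt n$ there are three cases.

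- If $b^9>k$, then $k=O(n^{9/19})$. Theorem 1.6 with $\varepsilon=10^{-4}$ gives the ratio $O(n^{0.2495})$.
- If $b^9\le k$ and $\log^2b\le2\log n\log\log n$, part (b) gives the claimed ratio.
- Otherwise part (c) gives $O(\sqrt k+n^{1/4}(\log n)^{-1/6})$. ∎

## 3 Analysis of $\mathsf{Planted}(n,d)$

**Theorem 3.1** (Formal version of Theorem 1.4). *There are a constant $C$ and a deterministic polynomial-time algorithm with the following property. If*
$$C\Big(\frac{n\log\log n}{\log n}\Big)^{1/4}\le d\le n^{1/4},$$
*then w.h.p. over steps 1 and 2 of Definition 1.3, the algorithm outputs $S$ for every action of the adversary.*

Let $G_0$ be the graph before the adversary acts, and let $G$ be the input graph. Put
$$\ell=\log n,\qquad t=\lfloor\ell/(20\log\ell)\rfloor,\qquad\mu=dq.$$
For large $n$ and $C\ge1$ we have $\ell^{-1/2}\le\mu\le2$ and $t\mu^2\ge C^4/21$.

> **Algorithm 2: Recovering $S$.** Abort if two vertices have more than $\ell$ common neighbors. Otherwise, for every vertex $u$ and every path on $t$ vertices in $G[\Gamma(u)]$, with vertex set $T$:
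>
> 1. Let $U$ consist of the vertices of $\Gamma(T)\setminus T$ with at most $50t$ neighbors in $\Gamma(T)\setminus T$.
> 2. For every ball in $G[U]$ and every integer $1\le\sigma\le n$, let $X$ be the largest subset of the ball that induces minimum degree at least $\sigma$.
> 3. Let $X'$ be the set of vertices with at least $5$ neighbors in $X$. Let $X''$ be the set of vertices with at least $\ell$ neighbors in $X'$. Record $T\cup X\cup X''$.
>
> Return the recorded set of size $k$ with the most edges.

At most $n^2\ell^t\le n^3$ paths are enumerated, so the running time is polynomial.

### 3.1 Finding the seeds

**Lemma 3.2.** *W.h.p. the graph $G_0$ has the following properties.*

*(a) Any two vertices have at most $\ell$ common neighbors.*

*(b) Each vertex of $S$ has between $d/2$ and $2d$ neighbors in $S$. Every other vertex has fewer than $\ell$ neighbors in $S$.*

*(c) Every $Z\subseteq V\setminus S$ with $|Z|\le k$ has $\rho(Z)\le\ell|Z|$. If $|Z|\le ke^{-\ell^{3/4}}$, then $\rho(Z)\le2\ell^{1/4}|Z|$.*

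*Proof.* The counts in (a) and (b) are sums of independent indicators. Their means are at most $3$, equal to $(1-o(1))d$, and at most $1$, respectively. The Chernoff bound gives (a) and (b). For (c), apply (1) with $s=\ell$ and with $s=2\ell^{1/4}$, and sum over $x$. ∎

Fix a partition of $S$ into parts $S_1,S_2,S_3$ of size at least $\lfloor k/3\rfloor$. We reveal $G_0$ in stages, starting with $G_0[S_1]$.

**Lemma 3.3.** *W.h.p. $G_0[S_1]$ contains a path on $t$ vertices inside the neighborhood of a vertex.*

*Proof.* Fix $u\in S_1$. W.h.p. it has at least $d/4$ neighbors in $S_1$. Among them choose $t$ disjoint layers of size $m=\lfloor d/(4t)\rfloor$. Then $4\ell^{-2}\le mq\le1$.

Let $R_1$ be the first layer. Let $R_{i+1}$ be the set of vertices in layer $i+1$ that have a neighbor in $R_i$. Given $R_i$, the size of $R_{i+1}$ is binomial with mean at least $mq|R_i|/2\ge2|R_i|/\ell^2$. So $|R_{i+1}|\ge|R_i|/\ell^2$, except with probability $\exp(-\Omega(|R_i|/\ell^2))$.

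Since $m\ell^{-2t}\ge mn^{-1/10}\ge n^{1/8}$, w.h.p. all these inequalities hold. Then $R_t\neq\emptyset$, which gives the path. ∎

Fix such a path, chosen using $G_0[S_1]$ alone, and let $T$ be its vertex set. Algorithm 2 considers $T$, because the adversary cannot delete edges inside $S$.

### 3.2 A small ball with a dense subgraph

Reveal the remaining pairs that touch $T$. Put $U_0=\Gamma_{G_0}(T)\setminus T$ and $A=U_0\cap S_2$. By the Chernoff bound and Lemma 3.2(b), w.h.p.
$$td/4\le|A|\le td,\qquad|U_0\cap S|\le2td,\qquad|U_0\setminus S|\le2t\sqrt n.$$
These bounds depend only on revealed pairs, and we condition on them. Next reveal all pairs with one end in $A$ and the other in $U_0$. None of them has been revealed before.

**Lemma 3.4.** *For sufficiently large $C$, w.h.p. there is a set $X_0\subseteq A$, determined by the pairs revealed so far, such that:*

*(a) $|X_0|\ge|A|/\ell^2$, and $X_0$ induces minimum degree at least $\sqrt t$;*

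*(b) for every action of the adversary, $X_0$ lies in a ball of $G[U]$ with at most $ke^{-\ell^{3/4}}$ vertices.*

*Proof.* A vertex of $A$ has at most $2t\mu+2t\le6t$ neighbors in $U_0$ in expectation. Call it *overloaded* if it has more than $50t$. Even conditioned on one given incident edge, this has probability $o(1)$. By Markov's inequality, w.h.p. only $o(|A|^2q)$ edges inside $A$ touch an overloaded vertex.

W.h.p. $\rho(A)=(1/2+o(1))|A|^2q$. So the other vertices of $A$ span at least $|A|^2q/4$ edges. They therefore contain a non-empty set $K$ that induces minimum degree at least
$$|A|q/4\ge\delta:=t\mu/16.$$
Deletions only shrink $\Gamma(T)$ and lower degrees, so $K\subseteq U$ for every adversary. Choose $C$ large enough that $(\delta/6)^2\ge102t$.

We have $|A|q\le\ell/10$. By (1) with $s=3$, w.h.p.
$$\rho(Z)<3|Z|\quad\text{for all non-empty }Z\subseteq A\text{ with }|Z|\le|A|/\ell^2.\tag{2}$$
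Indeed, the failure probability for sets of size $x$ is at most $\ell^{-x}$.

Fix $x\in K$, and let $K_j$ be the ball of radius $j$ about $x$ in $G[K]$. Then $\rho(K_{j+1})\ge\delta|K_j|/2$. By (2), $|K_{j+1}|\ge(\delta/6)|K_j|$ whenever $|K_{j+1}|\le|A|/\ell^2$. Let $J$ be the least integer with $(\delta/6)^J>|A|$. It follows that $|K_J|>|A|/\ell^2$.

After radius $J$ the size can double at most $3\log\ell$ times. So $|K_{j+1}|\le2|K_j|$ for some $j\le J+3\log\ell$. For this $j$ we have $\rho(K_{j+1})\ge\delta|K_{j+1}|/4$. Hence $K_{j+1}$ contains a non-empty set $X_0$ of minimum degree at least $\delta/4\ge\sqrt t$. By (2), $|X_0|>|A|/\ell^2$. This proves (a).

The ball of radius $j+1$ about $x$ in $G[U]$ contains $X_0$. Its size is at most
$$(51t)^{j+1}\le2^{-J}(\delta/6)^{2J}e^{O(\log^2\ell)}\le2^{-J}\sqrt n\;e^{O(\log^2\ell)}.$$
Here we used $(\delta/6)^J\le\delta|A|\le\ell^2n^{1/4}$. Since $\delta\le\ell$ and $|A|\ge n^{1/5}$, we have $J\ge\ell/(5\log\ell)$. This proves (b). ∎

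### 3.3 Putting things together

*Proof of Theorem 3.1.* Consider the iteration that uses $T$, the ball of Lemma 3.4, and $\sigma=\lceil\sqrt t\rceil$. In it, $X\supseteq X_0$.

*The recorded set lies in $S$.* The set $U_0\cap S$ depends only on edges inside $S$, and has at most $2td$ vertices. Since $n(2tdp)^5=o(1)$, w.h.p. every vertex outside $S$ has at most four neighbors in $U_0\cap S$.

If $X\setminus S$ were non-empty, it would thus induce minimum degree at least $\sqrt t-4>4\ell^{1/4}$. This contradicts Lemma 3.2(c). So $X\subseteq U_0\cap S$, and hence $X'\subseteq S$. Lemma 3.2(b) then gives $X''\subseteq S$.

*The recorded set is all of $S$.* Reveal the pairs between $X_0$ and $S_3\setminus U_0$. Since $|X_0|q\ge\ell^{-2}$, each vertex of $S_3\setminus U_0$ independently has at least five neighbors in $X_0$ with probability $\Omega(\ell^{-10})$. So w.h.p. the set $X_0'$ of such vertices has size at least $k/\ell^{11}$. Also $X_0'\subseteq X'$.

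No pair between $X_0'$ and $S\setminus(T\cup X_0)$ has been revealed. Each vertex of the latter set has $n^{1/4-o(1)}$ neighbors in $X_0'$ in expectation. So w.h.p. all of them lie in $X''$, and $T\cup X\cup X''=S$.

*The algorithm returns $S$.* Replacing $j\ge1$ vertices of $S$ by outside vertices loses at least $jd/4$ edges and gains at most $2j\ell$, by Lemma 3.2. So $S$ is the unique densest set of size $k$. ∎

## A Fixed levels of Sherali–Adams

We use the relaxation of [BCG+12]. Its variables are $x_X$ for $|X|\le r+2$, with $x_\emptyset=1$. Write $x_{X,Y}=\sum_{I\subseteq Y}(-1)^{|I|}x_{X\cup I}$, which vanishes if $X\cap Y\ne\emptyset$. Level $r$ *accepts degree $d$* if there is a solution such that, for all $|X|+|Y|\le r$ and all $i\in V$,
$$0\le x_{X,Y}\le1,\qquad\sum_{u\in V}x_{X\cup\{u\},Y}\le k\,x_{X,Y},\qquad\sum_{j\in\Gamma(i)}x_{X\cup\{i,j\},Y}\ge d\,x_{X\cup\{i\},Y}.$$

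**Theorem A.1.** *Fix $r\ge1$. Let $\eta=1/(10r+10)$, $k=\lfloor n^{1/2-\eta}\rfloor$ and $p=n^{-1/2+\eta}$. W.h.p. in $G(n,p)$, every set of at most $k$ vertices has average degree $O(\log n)$, while level $r$ accepts degree $n^{1/4+\eta/2}/(32r)$.*

*Proof.* The first claim follows from (1). Put $D=np$. W.h.p. all degrees are at least $D/2$, and every two vertices have a common neighbor.

For $X\ne\emptyset$, let $\mathrm{st}(X)$ be the fewest vertices in a tree of the graph that contains $X$. Then $\mathrm{st}(X)\le2|X|-1$. Set
$$x_X=(4r)^{-|X|}D^{-(\mathrm{st}(X)+1)/2}.$$

*Range and degree constraints.* Adding a new vertex to $X$ divides $x_X$ by at least $4r$. So $x_X/2\le x_{X,Y}\le3x_X/2$ for disjoint $X,Y$ with $|Y|\le r$. The non-negative numbers $x_{X,Y}$ sum to $1$ over the partitions of a fixed set, so each is at most $1$. For $j\in\Gamma(i)$ we have $x_{X\cup\{i,j\}}\ge x_{X\cup\{i\}}/(4r\sqrt D)$. This gives the degree constraint with $d=\sqrt D/(32r)$.

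*Counting trees.* Fix $X$ with $1\le|X|\le r$, and an abstract tree $F$ on $v\le2r$ vertices that include $X$. For $X\subseteq V'\subseteq V(F)$, let $v'=v-|V'|$, and let $e'$ count the edges of $F$ not inside $V'$. Put $M=\max_{V'}n^{v'}p^{e'}$.

Let $N$ count the embeddings of $F$ that fix $X$. Expand $N^m$ one embedding at a time, with $V'$ consisting of $X$ and the vertices mapped to images already used. This gives $\mathbb E N^m\le(2^v(mv)^vM)^m$. Take $m=\lceil(r+2)\log n\rceil$. By Markov's inequality, w.h.p. $N\le Mn^{o(1)}$ for all $X$ and $F$.

Suppose that $F$ has an embedding and $v=\mathrm{st}(X)+i$ with $i\in\{0,1\}$. If $F[V']$ has $c$ components, joining their images through common neighbors gives $\mathrm{st}(X)\le|V'|+c-1$. Since $e'=v'+c-1$, this says $2v'-e'\le i$. So $M\le n^{i/2+2r\eta}$.

*Size constraint.* By the last step, at most $n^{i/2+2r\eta+o(1)}$ vertices $u$ have $\mathrm{st}(X\cup\{u\})=\mathrm{st}(X)+i$, for $i\in\{0,1\}$. Therefore
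$$\sum_ux_{X\cup\{u\}}\le x_X\Big(r+n^{1/4+2r\eta+o(1)}+\frac n{4rD}\Big)\le\Big(\frac14+o(1)\Big)k\,x_X.$$
This bound also holds for $X=\emptyset$. Passing to $x_{X,Y}$ loses a factor of at most $3$, so the size constraint holds. ∎

## B Low-degree polynomials

Let $\mathbf P$ be the law of $\mathsf{Planted}(n,d)$ without the adversary, and let $\mathbf Q=G(n,n^{-1/2})$.

**Theorem B.1.** *Let $1\le D\le\log^2n$ and $1\le d=o((n/D)^{1/4})$. There is a distribution $\mathbf P'$, at total variation distance $o(1)$ from $\mathbf P$, such that every polynomial $f$ of degree at most $D$ in the edge indicators satisfies*
$$|\mathbb E_{\mathbf P'}f-\mathbb E_{\mathbf Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbf Q}f}.$$

*Proof.* A sample of $\mathbf P$ is the union of a sample of $\mathbf Q$ and an independent random graph $H$ on $S$, with edge probability at most $q$. Put $\zeta=1/\log\log n$.

Let $\mathcal E$ be the event that every set of $v\le2D$ vertices spans at most $(2+\zeta)v$ edges of $H$. Since $q\le k^{-1/2}$, (1) bounds its failure probability by $\sum_{v\ge1}(O(D^3)k^{-\zeta/2})^v=o(1)$. Let $\mathbf P'$ be the law of the graph conditioned on $\mathcal E$.

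The functions $\chi_F=\prod_{xy\in F}(\mathbf 1_{xy}-p)/\sqrt{p(1-p)}$ form an orthonormal basis under $\mathbf Q$. By Cauchy–Schwarz it suffices to show that $\sum_{1\le|F|\le D}(\mathbb E_{\mathbf P'}\chi_F)^2=o(1)$.

Let $F$ have $m$ edges and $v$ non-isolated vertices. Given $H$, the mean of $\chi_F$ is $((1-p)/p)^{m/2}$ if $F\subseteq H$, and zero otherwise. So only graphs with $v/2\le m\le(2+\zeta)v$ contribute. Each contributes at most $2n^{-v}s^m$, where $s=q^2/p$ satisfies $s^2D=o(1)$.

There are at most $(en/v)^v(ev)^m$ such graphs for given $v,m$. They contribute at most $2(e/v)^v(evs)^m$ in total. This bound is largest at an endpoint of the range of $m$, so it is at most
$$2\max\big\{e^{3/2}\sqrt s,\ \ e^3vs^2(evs)^\zeta\big\}^v.$$
Since $v\le2D$ and $(evs)^\zeta=O(1)$, the maximum is $o(1)$ uniformly in $v$. Summing over the at most $3v$ values of $m$, and then over $v\ge2$, gives $o(1)$. ∎
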